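\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts,amsthm,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Example}[Theorem]{Example}

\title{Unique Stein operators and closed-form estimators\\ for open reaction networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when the stationary distribution of a stochastic reaction network determines its dynamics. Consider a mass-action network on $d\geq 2$ species in which every species flows in and out and only the inflows create mass. We prove that almost every vector of rate constants is identifiable, up to the unit of time, if and only if the network is connected and every species is a reactant of a nonlinear reaction or lies downstream of such a reactant. In that case, for almost all rate constants, every Stein operator with polynomial coefficients is a multiple of the generator. The stationary distribution then also determines the reactions themselves, among all networks of no higher molecularity, and a closed-form Stein estimator recovers reactions and rates from an i.i.d.\ sample. The positive results extend to networks with catalytic production under a stability condition.
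\end{abstract}

\noindent{{\bf{Keywords:}}} discrete distributions; identifiability; reaction networks; Stein's method

\section{Introduction}
Multivariate count data often arise as snapshots of a Markov jump process in its steady state. Molecule counts in single cells are the standard example: the measurement destroys the cell, so one sees many independent copies of the process, each of them once. The quantities of interest are the reactions that drive the process and their rates. Inference meets two obstacles. The probability mass function is usually unknown, even up to normalization. More seriously, it need not determine the dynamics \cite{weinreb}. For example, complex-balanced networks have product Poisson stationary distributions \cite{ack}, whatever the number of their rate constants.

Stein's Method of Moments \cite{ebner} estimates the parameter of a distribution $\mathbb{P}_\theta$ from an identity
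\begin{align} \label{stein_identity}
    \mathbb{E}[\mathcal{A}_\theta f(X)]=0, \qquad X\sim\mathbb{P}_\theta,
\end{align}
which holds for a class of test functions $f$. Fischer \cite{fischer} developed the method on $\mathbb{Z}^d$ and obtained closed-form estimators from the ratios $p_\theta(k+e_i)/p_\theta(k)$ of the probability mass function. For a stationary distribution these ratios are not available, but the generator of the process satisfies \eqref{stein_identity} \cite{barbour} and is linear in the rates. This removes the first obstacle, as is known from \cite{hansen,backenkohler}. The second obstacle becomes a question about Stein operators: which operators other than the generator satisfy \eqref{stein_identity}?

We answer this question for generic rate constants and a large class of \textit{open} mass-action networks, that is, networks in which each of $d\geq2$ species has an inflow and an outflow. We assume a stability condition and two conditions that can be read off the list of reactions (Assumption \ref{assumption}). Theorem \ref{theorem_main} states that, for almost all rate constants, the only Stein operators with polynomial coefficients are those obtained from the generator by transforming the test function. Hence the true network is the unique simplest mass-action network with the given stationary distribution (Corollary \ref{corollary_network}). If only the inflows create mass, as in a chemical flow reactor, the two conditions are also necessary: when one of them fails, no vector of rate constants is identifiable (Theorem \ref{theorem_classification}). For these networks, generic identifiability is thereby completely characterized.

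We comment on the closest earlier work. For reaction networks, \cite{enciso} studies identifiability from the transition rates, \cite{grunberg} gives computational tests for the stationary linear noise approximation of a given network, and \cite{wittenstein} reconstructs individual rate functions numerically from stationary balance equations. Structural theorems are known for processes with a continuous state space. Linear drifts are treated in \cite{dettling} for Gaussian noise and in \cite{recke} for non-Gaussian noise. Nonlinear drifts are treated in \cite{schwank1,schwank2} for a known acyclic graph or through curvature conditions. We are not aware of a general identifiability theorem for the exact stationary distribution of nonlinear networks, whose moment equations do not close. On the algebraic side, polynomial Stein operators were viewed as an ideal of the Weyl algebra in \cite{azmoodeh}. Bernstein and Lunts \cite{bernstein} proved that a generic differential operator of high degree in two variables generates a maximal one-sided ideal. Their theorem motivated ours, but it does not apply to generators, which are sparse and annihilate constants.

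Our results have limitations. All species must be observed, the kinetics must be of mass-action type, and the inflows and outflows are used throughout the proofs. The exceptional null set is not explicit. We make no claim about the efficiency or the small-sample behavior of the estimator.

Section \ref{section_identifiability} contains the identifiability results and examples, and Section \ref{section_estimation} the estimator. The proof of Theorem \ref{theorem_main} takes two further sections. In Section \ref{section_hj} we show that the gradient of the solution to an associated Hamilton--Jacobi equation satisfies no algebraic relation apart from that equation. In Section \ref{section_stationary} we carry this over to the stationary distribution.

\section{Identifiability} \label{section_identifiability}

A \textit{network} on the species $1,\ldots,d$ is a finite set $\mathcal{R}$ of reactions $y_r\to y_r'$, where $y_r\neq y_r'$ are elements of $\mathbb{N}_0^d$, called complexes. We put $\nu_r=y_r'-y_r$ and write $|y|$ for the sum of the entries of a vector $y$. The \textit{order} of $r$ is $|y_r|$. The species in the support of $y_r$ are its \textit{reactants}, those in the support of $y_r'$ are its \textit{products}, and together they are the species of $r$. Given rate constants $\theta\in(0,\infty)^{\mathcal{R}}$, the counts evolve as the Markov chain on $\mathbb{N}_0^d$ with generator
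\begin{align*}
    \mathcal{A}_\theta f(k)=\sum_{r\in\mathcal{R}}\theta_r\,(k)_{y_r}\big(f(k+\nu_r)-f(k)\big),\qquad (k)_y=\prod_{i=1}^d k_i(k_i-1)\cdots(k_i-y_i+1).
\end{align*}
We call a reaction \textit{active} if its order is at least two, or if its order is one and its reactant is also a product. We draw an arc from $i$ to $j$ if some reaction has reactant $i$ and product $j$.

\begin{Assumption} \label{assumption} \leavevmode
\begin{description}
    \item[(a)] We have $d\geq2$, and $\mathcal{R}$ contains the inflows $0\to e_i$ and the outflows $e_i\to0$ for all $i$. The remaining reactions are called \textit{internal}.
    \item[(b)] There is a vector of masses $\omega\in(0,\infty)^d$ with $\omega\cdot\nu_r\leq0$ for all reactions of order at least two.
    \item[(c)] Every species is a reactant of an active reaction or can be reached from one along arcs.
    \item[(d)] The network is connected: the species cannot be split into two nonempty sets such that each reaction of positive order has all its species in one of them.
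\end{description}
\end{Assumption}

The parameter space is the nonempty open cone
\begin{align*}
    \Theta=\Big\{\theta\in(0,\infty)^{\mathcal{R}}\;\Big\vert\;\sum_{r:\,y_r=e_i}\theta_r\,\omega\cdot\nu_r<0\text{ for } i=1,\ldots,d\Big\}.
\end{align*}
For $\theta\in\Theta$ and small $\delta>0$, the function $\Psi_0(k)=e^{\delta\omega\cdot k}$ satisfies
\begin{align} \label{drift}
    \mathcal{A}_\theta\Psi_0(k)\leq(C-c|k|)\Psi_0(k)
\end{align}
with positive constants $c$ and $C$. The chain is irreducible by (a). By the Foster--Lyapunov criteria \cite{meyn} it is non-explosive and has a unique stationary distribution $\mathbb{P}_\theta$, all of whose moments are finite. The probability mass function $p_\theta$ is strictly positive, and it is the only one for which \eqref{stein_identity} holds for all finitely supported $f$.

Let $\mathscr{W}$ be the set of all difference operators with polynomial coefficients on $\mathbb{N}_0^d$, that is, of all finite sums
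\begin{align} \label{operator}
    \mathcal{B}f(k)=\sum_{y,y'\in\mathbb{N}_0^d}b_{y,y'}\,(k)_y\,f(k-y+y'),\qquad b_{y,y'}\in\mathbb{R}.
\end{align}
We call $\mathcal{B}\in\mathscr{W}$ a \textit{Stein operator} for $\mathbb{P}_\theta$ if $\mathbb{E}[\mathcal{B}f(X)]=0$ for $X\sim\mathbb{P}_\theta$ and all finitely supported $f$. The \textit{symbol} of $\mathcal{B}$ is the polynomial $\sum b_{y,y'}z^{y'}\alpha^y$ in $2d$ variables $(u,\alpha)$, where throughout $z_i=1+u_i$. The generator has the symbol
\begin{align*}
    H(u,\alpha)=\sum_{r\in\mathcal{R}}\theta_r\,(z^{y_r'}-z^{y_r})\,\alpha^{y_r}.
\end{align*}
The transpose of $\mathcal{B}$ acts on generating functions as $\sum b_{y,y'}z^{y'}\partial_z^{y}$. Thus $\mathscr{W}$ is a copy of the Weyl algebra. In particular, it has no zero divisors, and the total degree of the symbol, its degree in $u$ and its degree in $\alpha$ are each additive under composition. By the degree of an operator we mean the total degree of its symbol.

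Every product $\mathcal{A}_\theta\mathcal{B}$ is a Stein operator, since $\mathcal{B}$ preserves finite support. Our main result is the converse.

\begin{Theorem} \label{theorem_main}
Suppose that Assumption \ref{assumption} holds. For Lebesgue almost every $\theta\in\Theta$, the Stein operators for $\mathbb{P}_\theta$ in $\mathscr{W}$ are exactly the operators $\mathcal{A}_\theta\mathcal{B}$ with $\mathcal{B}\in\mathscr{W}$.

Moreover, for each $N$ there is a finite set $F\subset\mathbb{N}_0^d$, not depending on $\theta$, with the following property. For almost every $\theta\in\Theta$, an operator of degree at most $N$ is of this form as soon as it satisfies the Stein identity for the indicator functions of the points of $F$.
\end{Theorem}

The proof is completed in Section \ref{section_stationary}. We measure the molecularity of a network by its largest order $s(\mathcal{R})=\max_r|y_r|$ and by the size of its largest complex, $s'(\mathcal{R})=\max_r\max\{|y_r|,|y_r'|\}$.

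\begin{Corollary} \label{corollary_network}
Suppose that Assumption \ref{assumption} holds. The following is true for almost every $\theta\in\Theta$. Let $\tilde{\mathcal{R}}$ be any nonempty network on the same species, with rate constants $\tilde\theta$, for which $\mathbb{P}_\theta$ is stationary. Then $s(\tilde{\mathcal{R}})\geq s(\mathcal{R})$ and $s'(\tilde{\mathcal{R}})\geq s'(\mathcal{R})$. If both are equalities, then $\tilde{\mathcal{R}}=\mathcal{R}$ and $\tilde\theta$ is proportional to $\theta$.
\end{Corollary}
\begin{proof}
The second generator equals $\mathcal{A}_\theta\mathcal{B}$ for some $\mathcal{B}\neq0$. The numbers $s$ and $s'$ are the degrees of the symbol of a generator in $\alpha$ and in $u$. Additivity of these degrees gives the inequalities, and equality in both forces $\mathcal{B}$ to be a constant.
\end{proof}

A common factor of the rate constants only changes the unit of time and can never be identified. We therefore call $\theta$ \textit{identifiable} if $\mathbb{P}_{\tilde\theta}=\mathbb{P}_\theta$ with $\tilde\theta\in\Theta$ implies that $\tilde\theta$ is proportional to $\theta$. In the setting of the next theorem, $\Theta=(0,\infty)^{\mathcal{R}}$ and the active reactions are exactly those of order at least two.

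\begin{Theorem} \label{theorem_classification}
Suppose that Assumption \ref{assumption}(a) holds and that there is $\omega\in(0,\infty)^d$ with $\omega\cdot\nu_r\leq0$ for all internal reactions. If (c) and (d) hold, then almost every $\theta$ is identifiable. Otherwise no $\theta$ is identifiable.
\end{Theorem}
\begin{proof}
The first claim is contained in Corollary \ref{corollary_network}. If (d) fails, the chain consists of two independent parts, and one of them can be sped up without changing $\mathbb{P}_\theta$.

Suppose that (c) fails. We use the product form argument for infinite-server queues, see \cite{kelly}. No arc enters the set of species violating (c), so this set contains a strongly connected component $S$ which no arc enters. A reaction with a reactant in $S$ has order one. Hence $\omega$ does not increase along arcs within $S$ and is constant on $S$. It follows that the only reactions involving $S$ are inflows, conversions $e_i\to e_j$ within $S$, and reactions $e_i\to y'$ with $i\in S$ and $y'$ supported outside $S$.

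The mean counts of the species in $S$ thus obey a closed linear system, with a positive equilibrium $(\mu_i)_{i\in S}$. Form a network on the other species by deleting the inflows, outflows and conversions of $S$ and replacing each remaining reaction $e_i\to y'$, $i \in S$, with rate constant $\theta_r$ by $0\to y'$ with rate constant $\theta_r\mu_i$. By \eqref{drift} it has a stationary distribution, say with generating function $G'$. On the function $G=\exp(\sum_{i\in S}\mu_iu_i)\,G'$, the derivative $\partial_{z_i}$, $i\in S$, acts as multiplication by $\mu_i$. Write $z^{y'}-z_i=(z^{y'}-1)-u_i$ for the reactions leaving $S$. In the transposed generator applied to $G$, the terms $u_iG$, $i\in S$, then cancel by the choice of $\mu$, and the other terms cancel by the choice of $G'$.

So $G$ is the generating function of $\mathbb{P}_\theta$, and the count of any $i\in S$ is Poisson with mean $\mu_i$ and independent of the other counts. Adding $\mu_i$ to its inflow constant and $1$ to its outflow constant leaves $\mathbb{P}_\theta$ unchanged. Since $d\geq2$, the new vector is not proportional to $\theta$.
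\end{proof}

\begin{Example}
Consider the Michaelis--Menten mechanism $E+S\rightleftharpoons C\to E+P$, with inflow and outflow of all four species. Assumption \ref{assumption} holds with mass $2$ for $C$ and mass $1$ for the other species, and $s=s'=2$. There are $210$ reactions between complexes of size at most two. For almost all rate constants, the stationary distribution singles out the $11$ that are present and determines the ratios of their rates. By comparison, a Gaussian approximation is described by $14$ numbers.
\end{Example}

\begin{Example}
With all inflows and outflows added, the network $A\to B$, $2B\to C$ is not identifiable for any rate constants, because $A$ violates (c). If the reaction $B\to A$ is included, it becomes identifiable for almost all rate constants.
\end{Example}

\begin{Example}
A model of gene expression with negative feedback is given by $M\to M+P$, $2P\rightleftharpoons D$ and $D+M\to D$, together with basal production and degradation of $M$, $P$ and $D$. Assumption \ref{assumption} holds with $\omega_P=1$, $\omega_D=2$ and any $\omega_M$. The cones $\Theta$ for $\omega_M=1,2,\ldots$ cover the positive orthant, so Corollary \ref{corollary_network} applies to almost all positive rate constants.
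\end{Example}

\begin{Remark}
The restriction on molecularity in Corollary \ref{corollary_network} cannot be removed in general. Suppose that $y_r\to y_r+e_1$ belongs to $\mathcal{R}$ for every $r$, as in the open network with internal reactions $e_1\to2e_1$ and $e_2\to e_2+e_1$. Let $\mathcal{B}f(k)=f(k)+\epsilon f(k+e_1)$ with small $\epsilon>0$. Then $\mathcal{A}_\theta\mathcal{B}$ is the generator of a network with larger complexes and the same stationary distribution.
\end{Remark}

\section{Estimation} \label{section_estimation}

Let $X_1,\ldots,X_n\sim\mathbb{P}_{\theta^\star}$ be i.i.d. We do not assume that $\mathcal{R}$ is known. Instead we take a list of candidate reactions $r=0,\ldots,q$ which contains $\mathcal{R}$ and has the same values of $s$ and $s'$. For instance, if $s=s'=2$ one may list all reactions between complexes of size at most two. Let reaction $0$ be the outflow of the first species, which fixes the unit of time. The target is $\vartheta^\star=(\theta_r^\star/\theta_0^\star)_{r=1}^q$, where $\theta_r^\star=0$ for $r\notin\mathcal{R}$.

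We use all indicator functions as test functions and solve the empirical Stein identities by least squares, which gives a minimum Stein discrepancy estimator in the spirit of \cite{barp}. Let $\delta_k$ be the unit vectors of $\ell^2(\mathbb{N}_0^d)$, and put
\begin{align*}
    M_r(k)=(k)_{y_r}\,(\delta_{k+\nu_r}-\delta_k),\qquad \overline{M_r}=\frac1n\sum_{i=1}^nM_r(X_i).
\end{align*}
The Stein estimator is
\begin{align*}
    \hat\vartheta_n=-G_n^{-1}b_n,\qquad (G_n)_{r,r'}=\langle\overline{M_r},\overline{M_{r'}}\rangle,\qquad (b_n)_r=\langle\overline{M_r},\overline{M_0}\rangle,\qquad 1\leq r,r'\leq q.
\end{align*}
Each inner product is a sum of at most $2n$ terms.

\begin{Theorem} \label{theorem_estimation}
Suppose that Assumption \ref{assumption} holds and that the candidate list is as above. For almost every $\theta^\star\in\Theta$, the estimator exists with probability tending to one, and
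\begin{align*}
    \sqrt n(\hat\vartheta_n-\vartheta^\star)\xrightarrow{D}N\big(0,\,G^{-1}\mathbb{E}[\psi(X)\psi(X)^\top]G^{-1}\big).
\end{align*}
Here $X\sim\mathbb{P}_{\theta^\star}$, $m_r=\mathbb{E}[M_r(X)]$, $G_{r,r'}=\langle m_r,m_{r'}\rangle$ and $\psi_r=\mathcal{A}_{\theta^\star}m_r/\theta_0^\star$. Moreover, $\{0\}\cup\{r\mid(\hat\vartheta_n)_r>n^{-1/4}\}=\mathcal{R}$ with probability tending to one.
\end{Theorem}
\begin{proof}
A linear relation between $m_1,\ldots,m_q$ gives a Stein operator whose degrees in $\alpha$ and $u$ are at most $s$ and $s'$. By Theorem \ref{theorem_main} it is a scalar multiple of $\mathcal{A}_{\theta^\star}$. It does not contain reaction $0$, so the relation is trivial and $G$ is invertible. Since all moments are finite, $\Vert\overline{M_r}-m_r\Vert=O_{\mathbb{P}}(n^{-1/2})$, and $G_n\to G$ in probability. Let $Z=M_0+\sum_{r\geq1}\vartheta_r^\star M_r$. Then $\mathbb{E}[Z(X)]=0$ by \eqref{stein_identity}, and $\langle m_r,Z(k)\rangle=\psi_r(k)$. Therefore
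\begin{align*}
    \sqrt n(\hat\vartheta_n-\vartheta^\star)=-G_n^{-1}\big(\langle\overline{M_r},\sqrt n\,\overline{Z}\rangle\big)_{r=1}^q=-G^{-1}\frac1{\sqrt n}\sum_{i=1}^n\psi(X_i)+o_{\mathbb{P}}(1),
\end{align*}
and both claims follow from the central limit theorem.
\end{proof}

\begin{Remark}
Suppose, as in \cite{fischer}, that the observations are truncated to an unknown finite rectangle, here $T=\prod_i\{0,\ldots,t_i\}$. Let $T^\circ$ be the set of $k\in T$ such that no $k-\nu_r$ lies in $\mathbb{N}_0^d\setminus T$. The Stein identity survives truncation for the indicators of the points of $T^\circ$. If $T$ is so large that $T^\circ$ contains the set $F$ of Theorem \ref{theorem_main} for $N=s+s'$, then Theorem \ref{theorem_estimation} holds for the truncated distribution, with $\ell^2(T^\circ)$ in place of $\ell^2(\mathbb{N}_0^d)$. Estimating the $t_i$ by the sample maxima does not change the limit, since these are exact with probability tending to one.
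\end{Remark}

\section{The Hamilton--Jacobi equation} \label{section_hj}

Assumption \ref{assumption} is in force from now on. In this section the rate constants lie in a field $K$ of characteristic zero. An \textit{equilibrium} is a zero $x\in K^d$ of $\beta(x)=\sum_r\theta_r\nu_rx^{y_r}=\nabla_uH(0,x)$. Let $J$ be the Jacobian of $\beta$ at $x$, with eigenvalues $-\lambda_1,\ldots,-\lambda_d$. We look for a formal power series $W=x\cdot u+W_2+W_3+\cdots$, with $W_n$ homogeneous of degree $n$ in $u$, such that
\begin{align} \label{hj}
    H(u,\nabla W(u))=0.
\end{align}
Since $H(0,\cdot)=0$, the part of degree $n$ of \eqref{hj} expresses $u^\top J\nabla W_n$ through $W_2,\ldots,W_{n-1}$. On forms of degree $n$, the operator $u^\top J\nabla$ has the eigenvalues $-l\cdot\lambda$ with $l\in\mathbb{N}_0^d$, $|l|=n$. Hence $W$ exists and is unique if none of these numbers vanishes.

\begin{Theorem} \label{theorem_density}
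Let the rate constants be algebraically independent over $\mathbb{Q}$, and let $x$ be an equilibrium. Then $W$ exists and is unique, and every $Q\in K[u,\alpha]$ with $Q(u,\nabla W)=0$ is divisible by $H$.
\end{Theorem}

We will show that $W$, as a function of the rate constants, has too many poles to satisfy a second equation. The idea is related to Eisenstein's theorem on the denominators of algebraic power series, and to Poincar\'e's use of resonances to exclude first integrals \cite{poincare}.

We are free to choose $K$, $\theta$ and $x$. Indeed, $\beta(x)=0$ expresses the inflow constants as polynomials in $x$ and the other rate constants. These latter elements are therefore algebraically independent, and $(\theta,x)$ is unique up to an isomorphism of the field $\mathbb{Q}(\theta,x)$. In each degree, the theorem is a statement about the rank of a linear system over this field, and ranks do not change under field extensions.

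Take indeterminates $\mu_i,\gamma_i$ for the species and $c_r$ for the internal reactions. Let
\begin{align*}
    R_0=\mathbb{Q}\big[\mu,\gamma,\gamma_i^{-1},(\gamma_i-\gamma_j)^{-1}:i\neq j\big],\qquad R=R_0[[c]],
\end{align*}
and let $K$ be the field of fractions of $R$. We give the internal reactions the rate constants $c_r$, the inflows the constants $\gamma_i\mu_i$, and the outflows the constants $\gamma_i-\sum_{r:\,y_r=e_i}c_r$. Then
\begin{align*}
    H=-\sum_i\gamma_iu_i(\alpha_i-\mu_i)+\sum_{r\text{ internal}}c_r\,h_r(u)\,\alpha^{y_r},\qquad h_r=\begin{cases}z^{y_r'}-1,&|y_r|\leq1,\\ z^{y_r'}-z^{y_r},&|y_r|\geq2.\end{cases}
\end{align*}
By Hensel's lemma there is an equilibrium $x\in R^d$ with $x\equiv\mu$ modulo $c$, and $J$ is diagonalizable over $R$ with $\lambda\equiv\gamma$ modulo $c$. In particular, the $\lambda_i$ are linearly independent over $\mathbb{Q}$, so $W$ exists and is unique. The coefficients of $W_n$ are elements of $R$ divided by products of the $l\cdot\lambda$ with $|l|\leq n$.

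Let $k\in\mathbb{N}_0^d$ be primitive (its entries are coprime) with $|k|\geq2$. Then $k\cdot\gamma$ is prime in $R$, and a nonzero element of $R$ is divisible by only finitely many of these primes. The substitution $\gamma\mapsto\lambda$ is an automorphism of $R$, since it induces the identity on the graded ring of the $c$-adic filtration. So the same two facts hold for the elements $k\cdot\lambda$. Let $\mathcal{O}_k$ be the localization of $R$ at the prime $k\cdot\lambda$, and $\mathfrak{m}_k$ its maximal ideal. Each nonzero element of $K$ is a unit of $\mathcal{O}_k$ for all but finitely many $k$, and $l\cdot\lambda$ is a unit of $\mathcal{O}_k$ unless $l$ is a multiple of $k$.

We call such a $k$ a \textit{pole} if some coefficient of $W$ is not in $\mathcal{O}_k$. We call $g\in K^d$ \textit{admissible} if $k\cdot g\in\mathfrak{m}_k$ for all but finitely many poles $k$.

For $Q\in K[u,\alpha]$ consider the formal vector field $v_Q=\sum_i\partial_{\alpha_i}Q(u,\nabla W)\,\partial_{u_i}$. The field $v_H$ vanishes at the origin and has the non-resonant linear part $u^\top J\nabla$. By Poincar\'e's formal linearization theorem, there are coordinates $\xi\in K[[u]]^d$ in which $v_H=-\sum_i\lambda_i\xi_i\partial_{\xi_i}$. In these coordinates we expand
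\begin{align} \label{expansion}
    v_Q=\sum_m\xi^m\sum_{i=1}^dg_{m,i}\,\xi_i\partial_{\xi_i},\qquad g_m\in K^d,
\end{align}
where $m\in\mathbb{Z}^d$ and $g_{m,i}=0$ unless $m+e_i\in\mathbb{N}_0^d$. In particular, only $|m|\geq-1$ occurs.

\begin{Lemma} \label{lemma_residue}
If $Q(u,\nabla W)=0$, then every $g_m$ in \eqref{expansion} is admissible.
\end{Lemma}
\begin{proof}
Fix $m$ and put $M=|m|+3$. We replace $\xi$ by its Taylor polynomial of degree $M+1$. This does not change the terms of $v_H$ and $v_Q$ whose index $m'$ has $|m'|<M$. After discarding finitely many poles $k$, we may assume the following: $|k|>M$; the coefficients of $Q$ and the entries of all $g_{m'}$ with $|m'|\leq|m|$ lie in $\mathcal{O}_k$; and $u\mapsto\xi$ is an automorphism of $\mathcal{O}_k[[u]]$.

Let $n$ be the lowest degree in which $W$ has a coefficient outside $\mathcal{O}_k$. Then $n\geq|k|>M$. Split $W=W'+W''$, where $W'$ collects the degrees below $n$. By Taylor's formula,
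\begin{align*}
    Q(u,\nabla W')=-v_QW''+(\text{terms of degree at least }2n-2).
\end{align*}
The left side has coefficients in $\mathcal{O}_k$. Hence so does $v_QW''$ in all degrees up to $n+|m|+1<2n-2$. The same holds for $v_HW''$.

Write $W''=\sum_lW''_l\xi^l$. For $n\leq|l|\leq n+|m|+1$, the coefficient of $\xi^l$ in $v_HW''$ is $-(l\cdot\lambda)W''_l$. So in this range $W''_l\in\mathcal{O}_k$ unless $l$ is a multiple of $k$. By the choice of $n$, and because $|k|>M$, exactly one $l_0$ in the range has $W''_{l_0}\notin\mathcal{O}_k$. It is a multiple of $k$, and $|l_0|=n$. The coefficient of $\xi^{l_0+m}$ in $v_QW''$ is
\begin{align*}
    \sum_{l+m'=l_0+m}(l\cdot g_{m'})\,W''_l.
\end{align*}
This sum lies in $\mathcal{O}_k$. Its terms have $n\leq|l|\leq n+|m|+1$ and $|m'|\leq|m|$, so those with $l\neq l_0$ lie in $\mathcal{O}_k$ as well. Thus $(l_0\cdot g_m)W''_{l_0}\in\mathcal{O}_k$, and $k\cdot g_m$ cannot be a unit.
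\end{proof}

To find poles we expand in powers of $c$. Put $W=\mu\cdot u+w$ and $\mathcal{E}=\sum_i\gamma_iu_i\partial_{u_i}$. Then $w\equiv0$ modulo $c$, and
\begin{align} \label{perturbative}
    \mathcal{E}w=\sum_{r\text{ internal}}c_r\,h_r(u)\,(\mu+\nabla w)^{y_r}.
\end{align}
This equation determines $w$ order by order in $c$. The coefficient of each monomial in $(c,\mu,u)$ is a rational function of $\gamma$. We call a primitive $k$ a \textit{denominator} of the equation if $k\cdot\gamma$ divides the reduced denominator of one of these functions.

Every denominator $k$ with $|k|\geq2$ is a pole. Indeed, if $k$ is not a pole, then each coefficient of $W$ is an element of $R$ divided by a product of factors $l\cdot\lambda$ with $l$ not a multiple of $k$. The expansion of such a quotient in $c$ never divides by $k\cdot\gamma$.

The difficulty is that denominators may cancel. The next lemma rules this out when all signs agree.

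\begin{Lemma} \label{lemma_positive}
Let $h(u,a)$ be a polynomial with nonnegative coefficients and $h(0,\cdot)=0$. Let $w=\sum_{n\geq1}\sum_{l\neq0}w_{n,l}(\gamma)\,t^nu^l$ solve $\mathcal{E}w=t\,h(u,\nabla w)$, and let $L$ be the set of $l$ such that $w_{n,l}\neq0$ for some $n$. Let $C$ be a species such that $h$ does not depend on $a_C$.
\begin{description}
    \item[(i)] If, for some $A\neq C$, the set $L$ contains $e_A+je_C$ for infinitely many $j$, then infinitely many denominators $k$ have $k_C>0$.
    \item[(ii)] If $h$ does not depend on $a_B$ either, where $B\neq C$, then every $e_C+je_B\in L$ is a denominator.
\end{description}
\end{Lemma}
\begin{proof}
We have $(l\cdot\gamma)w_{n,l}=N_{n,l}$, where $N_{n,l}$ is a polynomial with nonnegative coefficients in the $w_{n',l'}$ with $n'<n$. Only those $l'$ occur which have $l'_i>0$ for some $i$ such that $h$ depends on $a_i$.

(i) Consider only indices $l$ that are not multiples of $e_C$. By the recursion, $\gamma_C$ does not divide the denominators of these $w_{n,l}$. Suppose that the claim is false. Then, for some $\sigma>0$, all these functions are finite on the segment given by $-\sigma\leq\gamma_C\leq0$ and $\gamma_i=1$ for $i\neq C$. We show by induction on $n$ that, whenever $w_{n,l}$ is not identically zero, both $w_{n,l}$ and $l\cdot\gamma$ are positive on the segment. By the induction hypothesis $N_{n,l}$ is positive there. As $w_{n,l}$ is finite, $l\cdot\gamma$ has no zero on the segment. It is positive at $\gamma_C=0$, hence throughout, and so is $w_{n,l}$. For $l=e_A+je_C$ we obtain $1-j\sigma>0$, which is false for large $j$.

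(ii) Let $l=e_C+je_B$ and $w_{n,l}\neq0$. By the recursion, $N_{n,l}$ is a nonzero polynomial with nonnegative coefficients in finitely many quantities $1/(l'\cdot\gamma)$, where each $l'$ has a positive entry outside $\{B,C\}$. Take $\gamma_B=1$, $\gamma_C=-j$ and all other $\gamma_i$ large. At this point $N_{n,l}$ is finite and positive, while $l\cdot\gamma=0$.
\end{proof}

\begin{Lemma} \label{lemma_ties}
Every admissible vector is a multiple of $\lambda$.
\end{Lemma}
\begin{proof}
Let $g$ be admissible, and call two species $i,j$ \textit{tied} if $g_i/\lambda_i=g_j/\lambda_j$. We use the following principle.

$(\ast)$ Let $S$ be a nonempty set of mutually tied species and $C\notin S$. If infinitely many poles $k$ are supported in $S\cup\{C\}$ and have $k_C>0$, then $C$ is tied to the species in $S$.

To see this, let $\kappa$ be the common ratio on $S$. For such $k$ we have $k\cdot g=\kappa\,k\cdot\lambda+k_C(g_C-\kappa\lambda_C)$. So $g_C-\kappa\lambda_C$ lies in infinitely many $\mathfrak{m}_k$ and must be zero.

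\textit{Reductions.} We simplify \eqref{perturbative} by four operations.
\begin{itemize}
    \item \textit{Deleting} a reaction means setting $c_r=0$.
    \item \textit{Dropping} a species $i$ means setting $u_i=0$. This is allowed if $\partial_{u_i}w$ does not occur on the right side.
    \item \textit{Freezing} $i$ means replacing $\mu_i$ by $\mu_i/\epsilon$.
    \item \textit{Rescaling} $i$ means replacing $u_i$ by $u_i/\eta$ and $\mu_i$ by $\eta\mu_i$, where $\eta$ is a nonzero complex multiple of a positive power of $\epsilon$. Unless stated otherwise, $\eta=\epsilon$.
\end{itemize}
In the last two operations we also multiply each $c_r$ by a nonzero constant of our choice and by the power of $\epsilon$ that gives its term a finite nonzero limit, and then we set $\epsilon=0$. Thus freezing replaces $\mu_i+\partial_{u_i}w$ by $\mu_i$, and rescaling replaces each $h_r$ by its leading part in the rescaled variables. Finally we set all $\mu_i=1$ and all remaining $c_r=t$.

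Before $\epsilon$ is set to zero, the equation is polynomial in $\epsilon$, and so is each order of its solution. Each coefficient of the reduced solution is therefore a finite linear combination of coefficients of $w$. Consequently, denominators of a reduced equation are denominators of \eqref{perturbative}. They are supported on the species that were not dropped.

Our reduced equations will have the form in Lemma \ref{lemma_positive}, with $h$ a positive combination of terms $u^l(1+a)^y$. If such a term has $y_i>0$, we say that the \textit{move} $i\rightsquigarrow l$ is available. Since nothing cancels for positive $\gamma$, we then have $l\in L$, and $k-e_i+l\in L$ for every $k\in L$ with $k_i>0$.

Fix an active reaction $r_0$, written $y\to y'$. For a species $P$ with $y_P\neq y_P'$, let $\bar y$ denote whichever of $y$ and $y'$ has the larger entry at $P$, and let $M=\bar y_P$. Rescaling $P$ turns $h_{r_0}$ into $u_P^Mz^{\bar y-Me_P}$, up to a sign which we absorb in $c_{r_0}$.

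\textit{Step 1: the reactants of $r_0$ are mutually tied.} Choose $P$ with $y_P>y_P'$ if possible. Otherwise $y'\geq y$, and we choose $P$ with $y_P'>y_P$. In both cases $\bar y$ contains every reactant. Let $A\neq P$ be a reactant. Delete all other internal reactions, freeze all species except $A$, drop all species except $A$ and $P$, and rescale $P$. The move $A\rightsquigarrow e_A+Me_P$ is available, so $e_A+jMe_P\in L$ for all $j\geq1$. By Lemma \ref{lemma_positive}(i) and $(\ast)$, the species $A$ is tied to $P$.

\textit{Step 2: propagation.} Let $C$ be a species of $r_0$, or a species that can be reached from one through reactions of order one. We claim that $C$ is tied to the reactants of $r_0$. We may assume that $C$ is not itself a reactant of $r_0$. Take a shortest path $P=A_0,A_1,\ldots,A_m=C$, where $m\geq0$, $P$ is a species of $r_0$, and for $j\geq1$ there is a reaction $r_j$ of order one with reactant $A_{j-1}$ and product $A_j$. Then $A_1,\ldots,A_m$ are not species of $r_0$. We argue by induction on $m$. So, if $m\geq1$, all species of $r_0$ and $A_0,\ldots,A_{m-1}$ are already mutually tied.

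Delete all internal reactions except $r_0,\ldots,r_m$. The derivative $\partial_{u_C}w$ no longer occurs on the right side of \eqref{perturbative}. The polynomials $h_{r_1},\ldots,h_{r_m}$ have nonnegative coefficients, and we will not rescale any variable on which they depend. The moves $A_{j-1}\rightsquigarrow e_{A_j}$ are therefore available, and any summand $e_{A_j}$ of an element of $L$ can be converted into $e_C$. Except in Case 2, we drop all species other than the reactants of $r_0$ and $A_0,\ldots,A_m$. It then suffices to verify the hypothesis of Lemma \ref{lemma_positive}(i), because $(\ast)$ does the rest. In each case we assume that the earlier ones do not apply.

\textit{Case 1: $P$ is a product of some $r_j$, $j\geq1$.} Delete $r_0$ as well. The move $A_{j-1}\rightsquigarrow e_P+e_{A_j}$ and the conversions give $e_P+ne_C\in L$ for all $n\geq1$.

\textit{Case 2: $y_P=y_P'$.} Then $P$ is a reactant and $m\geq1$. Choose $B$ with $y_B\neq y_B'$. Freeze the reactants of $r_0$ other than $P$, and drop all species except $B,A_0,\ldots,A_m$. Now $h_{r_0}=z_P^{y_P}(z_B^{y_B'}-z_B^{y_B})$ has coefficients of one sign, which we absorb in $c_{r_0}$. The move $P\rightsquigarrow e_P+e_B$ and the conversions give $e_C+ne_B\in L$ for all $n\geq1$. By Lemma \ref{lemma_positive}(ii) and $(\ast)$, the species $C$ is tied to $B$, which is a species of $r_0$.

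\textit{Case 3: one of the following three conditions holds.} We rescale $P$.
\begin{itemize}
    \item If $\bar y$ contains a reactant $A\neq P$ of $r_0$, the move $A\rightsquigarrow e_A+Me_P$ gives $e_A+nMe_C\in L$ for all $n\geq1$.
    \item If $P$ is a reactant of $r_0$ and $M\geq2$, the move $P\rightsquigarrow Me_P$ gives $e_P+n(M-1)e_C\in L$ for all $n\geq1$.
    \item If a reactant $A$ of $r_0$ is a product of some $r_j$, $j\geq1$, the moves $A_{j-1}\rightsquigarrow e_A+e_{A_j}$ and $A\rightsquigarrow Me_P$ give $e_A+(1+nM)e_C\in L$ for all $n\geq0$.
\end{itemize}

\textit{Case 4: none of the above.} If $\bar y=y$, then $y=e_P$ and $y_P'=0$, which is impossible for an active reaction. So $\bar y=y'$, and no reactant of $r_0$ is among its products. Since $r_0$ is active, $|y|\geq2$. Choose $\zeta$ with $\zeta^M=-1$. Rescale simultaneously $P$ with $\eta=\epsilon^{|y|}/\zeta$ and all reactants of $r_0$ with $\eta=\epsilon^M$. None of these species is a product of $r_1,\ldots,r_m$. The polynomial $h_{r_0}=z_P^M-z^y$ becomes $-(u_P^M+u^y)$, and we absorb the sign. For each reactant $A$ of $r_0$, the moves $A\rightsquigarrow y$ and $A\rightsquigarrow Me_P$ are available. The first produces elements of $L$ of arbitrarily large size that are supported on the reactants. The second, together with the conversions, turns all but one of their unit summands into multiples of $e_C$. This proves the claim of Step 2.

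\textit{Step 3: conclusion.} By Steps 1 and 2, the species of each active reaction are mutually tied. Consider a reaction of order one, with reactant $i$. Take the path to $i$ given by Assumption \ref{assumption}(c), and cut it after its last reaction of order at least two, if there is one. This shows that $i$ is reached from a species of an active reaction through reactions of order one. The same is then true of the products, and by Step 2 they are tied to $i$. Hence every reaction of positive order has mutually tied species, and by Assumption \ref{assumption}(d) all species are tied.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem_density}]
Let $\mathfrak{p}$ be the prime ideal of all $Q\in K[u,\alpha]$ with $Q(u,\nabla W)=0$. By Lemmas \ref{lemma_residue} and \ref{lemma_ties}, $v_Q$ is a power series times $v_H$ for every $Q\in\mathfrak{p}$. As $v_H\neq0$, the vectors $\nabla_\alpha Q(u,\nabla W)$, $Q\in\mathfrak{p}$, have rank one. By the Jacobian criterion, $K(u)(\nabla W)$ has transcendence degree $d-1$ over $K(u)$. So $\mathfrak{p}$ has height one, and it is generated by an irreducible factor of $H$.

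It remains to see that $H$ is irreducible. We use Bertini's theorem \cite[Th\'eor\`eme 6.3]{jouanolou} in the following form. If polynomials over $\mathbb{Q}$ have no common factor and their ratios generate a field of transcendence degree at least two, then their linear combination with algebraically independent coefficients is absolutely irreducible. The polynomials combined in $H$ include $u_1$, $u_2$ and $-u_1\alpha_1$, so both conditions hold.
\end{proof}

\section{Stationary distributions} \label{section_stationary}

We first prove the required rank statement for special rate constants, by letting the volume grow. We then extend it to almost all of $\Theta$.

For $\Omega>0$ let $\theta^\Omega_r=\Omega^{1-|y_r|}\theta_r$. This scaling preserves $\Theta$. For a polynomial $Q=\sum b_{y,y'}z^{y'}\alpha^y$, let $\mathcal{B}_Q^\Omega$ be the operator \eqref{operator} with the coefficients $\Omega^{-|y|}b_{y,y'}$, so that $\mathcal{A}_{\theta^\Omega}=\Omega\,\mathcal{B}_H^\Omega$. The link between large volumes and Hamilton--Jacobi equations is classical, see \cite{dykman}. We prove the local version that we need.

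\begin{Lemma} \label{lemma_volume}
Let $\theta\in\Theta$ have an equilibrium $x^\star\in(0,\infty)^d$ at which all eigenvalues of $J$ have negative real part, and let $W$ be the corresponding solution of \eqref{hj}. Suppose that, along a sequence $\Omega\to\infty$, the real polynomials $Q_\Omega$ have bounded degree and converge to $Q$, and $\mathcal{B}_{Q_\Omega}^\Omega$ is a Stein operator for $\mathbb{P}_{\theta^\Omega}$. Then $Q(u,\nabla W)=0$.
\end{Lemma}
\begin{proof}
Write $\tilde Q(x,\pi)=Q(e^\pi-1,xe^{-\pi})$, with the operations taken componentwise. Then
\begin{align*}
    \tilde H(x,\pi)=\sum_r\theta_r\,x^{y_r}(e^{\pi\cdot\nu_r}-1)
\end{align*}
vanishes at $\pi=0$ and is strictly convex in $\pi$ for positive $x$. The point $(x^\star,0)$ is a hyperbolic fixed point of the Hamiltonian flow of $\tilde H$. Its unstable subspace is given by $x-x^\star=\Sigma\pi$, where $\Sigma$ is the positive definite solution of $J\Sigma+\Sigma J^\top+\nabla_\pi^2\tilde H(x^\star,0)=0$. The unstable manifold is smooth and Lagrangian, and $\tilde H$ vanishes on it. Near $x^\star$ it is therefore the graph of $\nabla U$ for a smooth function $U$ with
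\begin{align*}
    \tilde H(x,\nabla U(x))=0,\qquad U(x^\star)=0,\qquad\nabla U(x^\star)=0,\qquad\nabla^2U(x^\star)=\Sigma^{-1}.
\end{align*}
If $U^*$ is the local Legendre transform of $U$, then $U^*(\log z)$ solves \eqref{hj} and has the Taylor series $W$. So it suffices to show that $\tilde Q(x,\nabla U(x))=0$ near $x^\star$.

Fix a closed ball $D_0\subset(0,\infty)^d$ around $x^\star$ on which $U$ is strictly convex. Choose $\rho>0$ such that $D=\{x\in D_0\mid U(x)\leq\rho\}$ lies in the interior of $D_0$. Write $p=p_{\theta^\Omega}$. For $k/\Omega$ near $D_0$, all jump rates are $O(\Omega)$, and the rates of the inflows and outflows are at least $c\,\Omega$. The balance equation at $k$ thus bounds $p(k\pm e_i)/p(k)$ uniformly in $\Omega$. By the Arzel\`a--Ascoli theorem we have, along a subsequence,
\begin{align*}
    p(k)=p(\lfloor\Omega x^\star\rfloor)\exp\big(-\Omega V(k/\Omega)+o(\Omega)\big)
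\end{align*}
uniformly for $k/\Omega\in D_0$, where $V$ is Lipschitz and $V(x^\star)=0$.

Let $x$ be an interior point of $D_0$ at which $V$ is differentiable. There is a $C^1$ function $\varphi$ such that $V-\varphi$ has a strict minimum at $x$ over some closed ball $D_1\subset D_0$ around $x$, see \cite[Section 10.1.2]{evans}. Use the test function $f(k)=e^{\Omega\varphi(k/\Omega)}\mathbf{1}\{k/\Omega\in D_1\}$, and divide the Stein identity by $\sum_kp(k)f(k)$. The normalized weights $pf$ concentrate at $k/\Omega=x$. Since ratios of $p$ at nearby points are bounded, the terms with $k/\Omega$ outside any neighborhood of $x$ are negligible. We have $\nabla\varphi(x)=\nabla V(x)$, so in the limit
\begin{align} \label{limit_equations}
    \tilde Q(x,\nabla V(x))=0\qquad\text{and likewise}\qquad\tilde H(x,\nabla V(x))=0.
\end{align}
It remains to prove that $V=U$ on $D$.

\textit{Upper bound.} Let $v(x)=\nabla_\pi\tilde H(x,\nabla U(x))$. Strict convexity gives $v\cdot\nabla U>0$ on $D\setminus\{x^\star\}$. So the backward flow of $v$ stays in $D$ and converges to $x^\star$. By convexity, \eqref{limit_equations} and Rademacher's theorem,
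\begin{align*}
    v\cdot\nabla(V-U)\leq\tilde H(x,\nabla V)-\tilde H(x,\nabla U)=0
\end{align*}
almost everywhere. By Fubini's theorem $V-U$ is nonincreasing along almost every trajectory, and by continuity along all of them. Hence $V\leq U$ on $D$.

\textit{Lower bound.} Let $0<\sigma<1$ and $g(k)=e^{\sigma\Omega U(k/\Omega)}$. Take $f(k)=g(k)-e^{\sigma\Omega\rho}$ for $k/\Omega\in D$, and $f(k)=0$ otherwise. Then $f\leq0$, so $\mathcal{A}_{\theta^\Omega}f(k)\leq0$ for $k/\Omega\notin D$. For $x=k/\Omega\in D$ and large $\Omega$,
\begin{align*}
    \mathcal{A}_{\theta^\Omega}f(k)\leq\mathcal{A}_{\theta^\Omega}g(k)=g(k)\big(\Omega\,\tilde H(x,\sigma\nabla U(x))+O(1)\big).
\end{align*}
The Stein identity therefore yields
\begin{align*}
    0\leq\sum_{x=k/\Omega\in D}p(k)g(k)\big(\tilde H(x,\sigma\nabla U(x))+O(1/\Omega)\big).
\end{align*}
By strict convexity, $\tilde H(x,\sigma\nabla U(x))<0$ for $x\neq x^\star$. The normalized weights $pg$ concentrate on the set of minimizers of $V-\sigma U$ over $D$, so this compact set must contain $x^\star$. Thus $V\geq\sigma U$ on $D$, and we let $\sigma\to1$.
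\end{proof}

Reactions of higher order are strongly unbounded perturbations, and we do not claim that $p_\theta$ is analytic in $\theta$. Instead we vary only the reactions that create mass, and use an expansion of the kind known as light traffic in queueing theory \cite{reiman}.

\begin{Lemma} \label{lemma_generic}
Let $\Delta(\theta)$ be a polynomial in finitely many of the ratios $p_\theta(k)/p_\theta(0)$. If $\Delta$ is nonzero at one point of $\Theta$, then it is nonzero almost everywhere on $\Theta$.
\end{Lemma}
\begin{proof}
Call a reaction \textit{increasing} if $\omega\cdot\nu_r>0$. Increasing reactions have order at most one. For $\theta\in\Theta$, let $\theta(t)$ be obtained by multiplying their rate constants by $t$. Then $\theta(t)\in\Theta$ for $0<t\leq1$. Put $a_r^t(k)=\theta_r(t)(k)_{y_r}$ and $a^t=\sum_ra_r^t$. For $k\neq0$, the representation of the stationary distribution by excursions from $0$ reads
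\begin{align} \label{paths}
    \varrho_t(k):=\frac{p_{\theta(t)}(k)}{p_{\theta(t)}(0)}=\sum\prod_{j=1}^n\frac{a_{r_j}^t(k_{j-1})}{a^t(k_j)}.
\end{align}
The sum is over all finite sequences of reactions $r_1,\ldots,r_n$ that lead from $k_0=0$ through nonzero states $k_1,\ldots,k_n$ to $k_n=k$.

We claim that this series is holomorphic in $t$ near every $t_0\in[0,1]$. The bound \eqref{drift} holds for $\theta(t_0)$, also when $t_0=0$. Let $F_0=\{k\mid0<|k|\leq2C/c\}$, and let $\tau(k)$ be the expected time that the chain with rates $\theta(t_0)$, started at $k$, spends in $F_0$ before it hits $0$. Because of the outflows, $\tau$ is bounded, and $\mathcal{A}_{\theta(t_0)}\tau=-\mathbf{1}_{F_0}$ at nonzero states. For large $C'$, the function $\Psi=\Psi_0+C'\tau$ is comparable to $\Psi_0$ and satisfies
\begin{align*}
    \mathcal{A}_{\theta(t_0)}\Psi(k)\leq-2c'|k|\,\Psi(k),\qquad k\neq0,
\end{align*}
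for some $c'>0$. The total rate of the increasing reactions is $O(|k|)$ for $k\neq0$. So, for small $\eta>0$,
\begin{align*}
    \sum_ra_r^{t_0+\eta}(k)\,\Psi(k+\nu_r)\leq\big(a^{t_0-\eta}(k)-c'\big)\Psi(k),\qquad k\neq0.
\end{align*}
Let $\Pi$ be the nonnegative matrix on the nonzero states with entries $\Pi(k,k')=\sum_{r:\,k+\nu_r=k'}a_r^{t_0+\eta}(k)/a^{t_0-\eta}(k)$. The last display gives $c'\Psi/a^{t_0-\eta}\leq\Psi-\Pi\Psi$, and by telescoping
\begin{align*}
    \sum_{n\geq0}\frac{\Pi^n(k_1,k)}{a^{t_0-\eta}(k)}\leq\frac{\Psi(k_1)}{c'\,\Psi(k)}.
\end{align*}
For complex $t$ with $|t-t_0|\leq\eta$ we have $|a_r^t|\leq a_r^{t_0+\eta}$, and $|a^t|\geq a^{t_0-\eta}>0$ at nonzero states. There are finitely many choices for $k_1$. Hence \eqref{paths} converges uniformly on this disc, which proves the claim.

Next, the Taylor coefficients $\varrho^{(n)}(k)$ of $\varrho_t(k)$ at $t=0$ are rational functions of $\theta$. Let $C_1=\max_r\omega\cdot\nu_r$. A path to $k$ uses at least $\omega\cdot k/C_1$ increasing reactions, so $\varrho^{(n)}$ is supported on the finite set $\{\omega\cdot k\leq C_1n\}$. In particular, $\varrho^{(0)}=\delta_0$. Write the rate matrix as $A_0+tA_1$. The balance equations give $\varrho^{(n)}A_0=-\varrho^{(n-1)}A_1$. The chain with rate matrix $A_0$ never gains mass and is absorbed at $0$ almost surely. The restriction of $A_0$ to $\{0<\omega\cdot k\leq C_1n\}$ is therefore an invertible finite matrix, and rationality follows by induction on $n$.

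Thus $t\mapsto\Delta(\theta(t))$ is holomorphic near $[0,1]$, with Taylor coefficients at $0$ that are rational in $\theta$. By hypothesis one of these coefficients is not identically zero, so it is nonzero for almost every $\theta$. For such $\theta$, the function $\Delta(\theta(t))$ has finitely many zeros in $(0,1]$. By Fubini's theorem, for almost every $t$ we have $\Delta\neq0$ almost everywhere on $\{\theta(t)\mid\theta\in\Theta\}$. These sets exhaust the open set $\Theta$ as $t\to1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem_main}]
Let $\mathcal{P}_N$ be the space of real polynomials in $(u,\alpha)$ of degree at most $N$, with $\mathcal{P}_N=\{0\}$ for $N<0$. Put $n_N=\dim\mathcal{P}_{N-\deg H}$. This number does not depend on $\theta\in\Theta$. Since $\mathscr{W}$ has no zero divisors and degrees are additive, the operators $\mathcal{A}_\theta\mathcal{B}$ of degree at most $N$ form a space of dimension $n_N$.

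If the internal rate constants are small compared with those of the flows, then $\theta\in\Theta$, and the implicit function theorem gives an equilibrium as in Lemma \ref{lemma_volume}. Such $\theta$ fill an open set, so we can fix one with algebraically independent entries. We claim that, for large $\Omega$, the space
\begin{align*}
    \big\{Q\in\mathcal{P}_N\;\big\vert\;\mathcal{B}_Q^\Omega\text{ is a Stein operator for }\mathbb{P}_{\theta^\Omega}\big\}
\end{align*}
has dimension at most $n_N$. Otherwise we could choose $n_N+1$ orthonormal elements of it along a sequence $\Omega\to\infty$, and pass to a convergent subsequence. By Lemma \ref{lemma_volume} and Theorem \ref{theorem_density}, the limits would be $n_N+1$ linearly independent multiples of $H$ in $\mathcal{P}_N$, which is impossible.

The Stein identities for the indicator functions form a linear system for the coefficients of an operator of degree at most $N$. After division by $p_\theta(0)$, each entry of this system is an integer multiple of a ratio $p_\theta(k)/p_\theta(0)$. By the claim, some minor of size $\dim\mathcal{P}_N-n_N$ is nonzero at one point of $\Theta$. By Lemma \ref{lemma_generic} it is nonzero almost everywhere. Let $F$ be the set of points that index its rows. For almost every $\theta$, the solutions of the identities indexed by $F$ form a space of dimension at most $n_N$, so they are exactly the operators $\mathcal{A}_\theta\mathcal{B}$ of degree at most $N$. Taking the union of the exceptional null sets over $N$ completes the proof.
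\end{proof}

\end{document}
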